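# Short Paths Between 1-Randomised Policies: The Hirsch Bound for Discounted MDPs with One Constraint and a Positive Initial Distribution

Claude

*Autonomous unpublished manuscript*

The Hamiltonian cycles of a graph on $N$ nodes are extreme points of a polytope obtained by adding one linear constraint to the occupation measure space of a discounted Markov decision process (MDP). We ask how far apart the extreme points of this polytope can be, and we answer the question for all finite discounted MDPs with one constraint. With $N$ states, the diameter is at most $N+1$, and the Hamiltonian embedding attains this value. If the initial distribution is positive, the polytope satisfies the Hirsch bound, and any Hamiltonian cycle is within $N$ edges of any extreme point. If the polytope is also nondegenerate, the supports of two extreme points determine their distance up to an error of one, although computing it exactly is known to be NP-hard. For a fixed number of equality constraints, we obtain monotone paths of length linear in $N$.

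*Key words:* constrained Markov decision processes; Hamiltonian cycles; Hirsch bound; diameter of polytopes

*MSC subject classification:* Primary: 90C40, 52B05; secondary: 05C45, 90C05

## 1. Preliminaries

Filar and Krass [10] proposed treating the Hamiltonian cycle problem (HCP) as a control problem, in which the nodes of a graph are states and its arcs are actions. Feinberg [8] showed that, under discounting, a single linear constraint singles out the Hamiltonian cycles among the deterministic policies. Ejov et al. [5] gave every node a small positive initial probability and studied the resulting polytope $\overline{\mathcal X}_\beta$. They proved that each of its non-Hamiltonian extreme points is a *1-randomised policy* that mixes a short cycle and a noose cycle differing at one node. These are the points on which their algorithm branches.

Later work proposed random walks on related polytopes and described their feasible bases (Eshragh and Filar [6], Eshragh et al. [7], Kalinowski and Mohammadian [14]). Such walks move along edges, as does the simplex method. This suggests a question that does not appear to have been studied: *How many edges can separate a 1-randomised extreme point from a Hamiltonian cycle, or from another extreme point?*

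The *distance* between two extreme points of a polytope is the least number of edges in a path joining them, and the *diameter* is the largest distance. A $d$-dimensional polytope with $n$ facets satisfies the *Hirsch bound* if its diameter is at most $n-d$. Santos [18] showed that this can fail. The general upper bounds of Kalai and Kleitman [13] and their refinements (see Liu et al. [16]) are superpolynomial.

**Illustration.** Take three absorbing states with two actions each, and let $t_i$ be the probability of the first action in state $i$. The constraint $t_1+t_2+t_3=3/2$ cuts a hexagon from the cube of policies. The extreme point $y=(1,0,1/2)$ uses only two actions that $x=(0,1,1/2)$ does not. Nevertheless, $x$ and $y$ are opposite corners of the hexagon, at distance three. On the way, one of the actions in state 3 has to be abandoned and later restored. This is Example 2 of Borgwardt et al. [3] in the language of MDPs.

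We show that one such detour always suffices. More precisely, consider a discounted MDP with $N$ states, arbitrary finite action sets and arbitrary transition probabilities.

- With one constraint and a positive initial distribution, and in the absence of degeneracy, the distance from $x$ to $y$ is $\Delta$ or $\Delta+1$, where $\Delta$ counts the actions used by $y$ and not by $x$ (Theorem 3.1).
- With one constraint, the diameter is at most $N+1$. The Hirsch bound holds if the initial distribution is positive (Theorem 4.1).
- With $m$ equality constraints, every extreme point is joined to an optimal one by a monotone path of at most $N(m+1)^{O(\log(m+1))}$ edges (Theorem 4.2).
- In the embedding of [5], with a positive initial distribution, a Hamiltonian cycle can be reached from any extreme point using at most one edge for each of its missing arcs (Theorem 5.1). The diameter $N+1$ occurs in this embedding (Proposition 5.1).

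The constructions use knowledge of the destination, so they do not give an algorithm for the HCP. Only in Theorem 4.2 are the paths claimed to be monotone.

Two earlier results are closest to ours. Without a constraint, the occupation measures form a Leontief substitution system, for which Grinold [11] proved the Hirsch bound. With one constraint and absorbing two-action states, one obtains sections of the ordinary cube. These are essentially transportation polytopes with two sources, and they are covered by the Hirsch theorem of Borgwardt et al. [3]. Even these sections need not have vertex-decomposable duals (De Loera and Klee [4]), so that standard route to the Hirsch bound is unavailable.

In the ordinary cube, changing one action has a fixed effect on the constraint. In an MDP, both the size and the sign of the effect depend on the actions in other states. This is the difficulty addressed by Lemma 3.3. We know of no earlier bound polynomial in $N$ for general MDPs with one constraint. The aim of never removing a variable once it has been inserted is classical (Klee and Walkup [15]), and it also guides [3].

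## 2. A formulation by means of crossings

Let $\mathcal S=\{1,\dots,N\}$ be the set of states, $\mathcal A(i)$ the finite nonempty set of actions in state $i$, and $p(j\mid i,a)$ the transition probabilities. We call a state-action pair an *arc*, and write $\mathcal A$ for the set of arcs. Fix $\beta\in[0,1)$ and an initial vector $\nu\ge0$, which need not sum to one. The *occupation measure space* $\mathcal X_\beta$ is the polytope of vectors $x\ge 0$ satisfying

$$\sum_{(i,a)\in\mathcal A}\bigl(\delta_{ij}-\beta p(j\mid i,a)\bigr)x_{ia}=\nu_j,\qquad j\in\mathcal S. \tag{1}$$

We abbreviate (1) to $Ax=\nu$. The matrix $A$ has rank $N$. For a linear function $v$ and a number $z$, put

$$\mathcal Q:=\{x\in\mathcal X_\beta\mid v(x)=z\}. \tag{2}$$

All such polytopes are assumed to be nonempty. The *support* of $x$, written $\operatorname{supp}x$, is the set of arcs on which $x$ is positive.

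**Until the end of §3, we assume that $\nu>0$.** The following facts are then standard (e.g., see Altman [1]). Every $x\in\mathcal X_\beta$ has $\sum_a x_{ia}\ge\nu_i>0$ in each state. The extreme points are the occupation measures $x(f)$ of the deterministic policies $f$, and $x(f)$ has support $\{(i,f(i))\mid i\in\mathcal S\}$. Consequently, the nonempty faces correspond to the sets $T\subseteq\mathcal A$ that contain an arc at every state. The face of points supported in $T$ has dimension $|T|-N$. Thus $\mathcal X_\beta$ is combinatorially a product of simplices.

From now on, "policy" means a deterministic policy unless otherwise stated, and $v(f):=v(x(f))$. Two policies are *neighbours* if they differ in exactly one state. We divide the policies into two *sides*: $f$ is *high* if $v(f)\ge z$, and *low* otherwise.

A *crossing* is a pair of neighbours on opposite sides. We identify it with its set of $N+1$ arcs, and call the state with two arcs its *splitting state*. A *pivot* is a move between two crossings that share exactly $N$ arcs, so that one arc *enters* and one *leaves*. In particular, distinct crossings with a common policy differ by a pivot. We call $\mathcal Q$ *nondegenerate* if no policy has $v(f)=z$.

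**Proposition 2.1.** *Each crossing $w$ determines an extreme point $\xi(w)$ of $\mathcal Q$, with the following properties.*

(i) *Every extreme point of $\mathcal Q$ is either deterministic or of the form $\xi(w)$ with support $w$.*

(ii) *Crossings that differ by a pivot determine equal or adjacent extreme points.*

(iii) *If $\mathcal Q$ is nondegenerate, then $\xi$ is a bijection onto the extreme points, and pivots correspond exactly to edges of $\mathcal Q$.*

*Proof.* The edge of $\mathcal X_\beta$ supported in $w$ meets $\mathcal Q$ in one point. This point is a face of $\mathcal Q$, and we call it $\xi(w)$.

An extreme point of $\mathcal Q$ has $N$ or $N+1$ positive entries. In the second case it is interior to an edge of $\mathcal X_\beta$ that is not contained in $\mathcal Q$. This proves (i).

Two crossings that differ by a pivot span a two-dimensional face of $\mathcal X_\beta$ on which $v$ is not constant. This face meets $\mathcal Q$ in a face of dimension at most one, which proves (ii).

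In the nondegenerate case, $\xi(w)$ always has support $w$. If an interior point of an edge of $\mathcal Q$ has support $T$, then $|T|-(N+1)\le1$. Hence the endpoints differ by a pivot, and (iii) follows. □

## 3. Structure of paths between 1-randomised policies

For policies $f$ and $g$, let

$$[f,g]:=\{h\mid h(i)\in\{f(i),g(i)\}\text{ for all }i\},\qquad (f,g]:=[f,g]\setminus\{f\}.$$

The policies in $[f,g]$ are the extreme points of a face of $\mathcal X_\beta$. A *direct path* from $f$ to $g$ is obtained by switching from $f(i)$ to $g(i)$, one state at a time, in the states where they differ.

**Lemma 3.1.** *Any two policies on the same side are joined by a direct path that stays on that side. Consequently, for any policies $f$ and $g$, if some policy in $(f,g]$ is on the side of $f$, then so is some neighbour of $f$ in $[f,g]$.*

*Proof.* Let $f\ne g$ be on the same side, labelled so that $v(f)\le v(g)$. The vector $x(g)-x(f)$ is a nonzero nonnegative combination of the edge directions at $x(f)$ in the face spanned by $[f,g]$. Hence $f$ has a neighbour $f'\in[f,g]$ with $v(f')\ge v(f)$. Likewise, $g$ has a neighbour $g'\in[f,g]$ with $v(g')\le v(g)$.

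If both policies are high, replace $f$ by $f'$. If both are low, replace $g$ by $g'$. Induction on the number of differing states proves the first assertion. For the second, take the first step of a direct path from $f$ to the given policy. □

The rest of the construction uses the two sides only through Lemma 3.1. We may therefore exchange the words "high" and "low" in it.

Fix a *target* policy $g$. If $f(i)\ne g(i)$, let $f+i$ denote the policy obtained from $f$ by switching to $g(i)$ in state $i$. A crossing of the form $\{f,h\}$ with $h=f+j$ is said to *point to* $g$. We write it as $f\to h$, and call $f$ its *tail* and $h$ its *head*. For a state $i$ with $h(i)\ne g(i)$, consider the pairs

$$h\to h+i\qquad\text{and}\qquad f+i\to h+i. \tag{3}$$

If either is a crossing, the move from $f\to h$ to that crossing is called an *advance*. It is a pivot in which an arc of $g$ enters and an arc outside $g$ leaves. The head moves one state closer to $g$.

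Suppose that $f+i$ is on the side of $f$. Then $i\neq j$, and an advance at $i$ is available. Indeed, the first pair in (3) is a crossing if $h+i$ is on the side of $f$, and the second is a crossing otherwise.

**Lemma 3.2.** *Let $f\to h$ point to $g$ and have a high head. If $[h,g]$ contains a low policy, then a sequence of advances leads to a crossing with a low head.*

*Proof.* Let $u\in[h,g]$ be low. As $f$ is low, Lemma 3.1 gives a low neighbour $f+i\in[f,u]$. If $h+i$ is low, advance to $h\to h+i$ and stop. Otherwise, advance to $f+i\to h+i$. We still have $u\in[h+i,g]$, so the argument can be repeated. It terminates because each advance brings the head closer to $u$. □

Advancing until no advance is possible may leave us with the wrong splitting state. The next lemma, which is the main step, shows that the final splitting state can be chosen after the final tail is known.

**Lemma 3.3.** *Let $g$ be high, and let $w$ be a crossing that points to $g$ and has a low head. There is a low policy $\ell$ with the following properties.*

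(i) *Every policy in $(\ell,g]$ is high.*

(ii) *For every state $i$ with $\ell(i)\ne g(i)$, the crossing $\ell\to\ell+i$ can be reached from $w$ by advances.*

*Proof.* Consider the crossings with a low head that can be reached from $w$ by zero or more advances. Choose one, $f\to h$, whose head differs from $g$ in the fewest states. Partition these states into

$$I:=\{i\mid h+i\text{ is low}\},\qquad J:=\{i\mid h+i\text{ is high}\}.$$

Let $\ell$ be obtained from $h$ by switching to $g$ in all states of $I$.

For $i\in I$, the policy $f+i$ is low. Otherwise, we could advance to $f+i\to h+i$, contrary to the choice of $h$. The neighbours of $f$ in $[f,\ell]$ are these policies and $h$, so they are all low. As $f$ is high, Lemma 3.1 shows that every policy in $(f,\ell]$ is low. In particular,

$$\text{every policy in }[h,\ell]\text{ is low.} \tag{4}$$

For $i\in J$, we can advance to $h\to h+i$. If $[h+i,g]$ contained a low policy, Lemma 3.2 would lead to a low head closer to $g$ than $h$. Hence

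$$\text{for each }i\in J,\text{ every policy in }[h+i,g]\text{ is high.} \tag{5}$$

By (4), $\ell$ is low. It differs from $g$ exactly on $J$. Every policy in $(\ell,g]$ therefore lies in $[h+i,g]$ for some $i\in J$, and (5) gives (i).

For (ii), fix $i\in J$ and advance to $h\to h+i$. Then switch the states of $I$, one at a time, in both the tail and the head. The tails are low by (4), and the heads are high by (5). These moves are thus advances, and they end at $\ell\to\ell+i$. □

Now fix a destination crossing $y=\{g^+,g^-\}$, with $g^+$ high and $g^-$ low. Let $k$ be its splitting state, and put $a^\pm:=g^\pm(k)$. For any policy $f$, let $f^+$ be the policy obtained by setting its action in state $k$ to $a^+$.

Call a sequence of pivots *economical* if only arcs of $y$ enter, no arc of $g^+$ leaves, and $(k,a^-)$ enters at most once. An economical sequence remains economical when it is preceded by a pivot in which an arc of $g^+$ enters and an arc outside $g^+$ leaves.

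**Lemma 3.4.** *If a crossing points to $g^+$ and has a low head, then an economical sequence leads from it to $y$.*

*Proof.* Take $\ell$ from Lemma 3.3, with target $g^+$. If $\ell=g^-$, then $y$ is the crossing $\ell\to\ell+k$, which is reached by advances.

Otherwise, take a direct path of low policies

$$\ell=\ell_0,\ \ell_1,\ \dots,\ \ell_t=g^-,\qquad t\ge1.$$

A first step in a state other than $k$ would put $\ell_1$ in $(\ell,g^+]$, where every policy is high. Hence $\ell(k)\ne a^-$, and the first step switches state $k$ to $a^-$.

Put $s_0:=1$ if $\ell(k)\ne a^+$, and $s_0:=2$ if $\ell(k)=a^+$. In the second case $t\ge2$, because $\ell\ne g^+$. In both cases, $\ell_{s_0}^+$ is a neighbour of $\ell$, and $\ell_s^+\in(\ell,g^+]$ for $s_0\le s\le t$. By Lemma 3.3(i), the pairs

$$\{\ell_s,\ell_s^+\},\qquad s=s_0,\dots,t, \tag{6}$$

are crossings. The last of them is $y$.

By Lemma 3.3(ii), advances lead to $\ell\to\ell_{s_0}^+$. This crossing shares its head with the first crossing in (6). We pivot to the latter: the arc $(k,a^-)$ enters, and an arc outside $g^+$ leaves. We then follow (6). Each of these pivots replaces an arc outside $y$ by an arc of $g^+$. □

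**Theorem 3.1.** *Let $\nu>0$, and let the polytope $\mathcal Q$ in (2) be nondegenerate. Let $x$ and $y$ be extreme points, and put $\Delta:=|\operatorname{supp}y\setminus\operatorname{supp}x|$.*

(i) *There is a path from $x$ to $y$ on which only arcs of $\operatorname{supp}y$ enter, each at most once. This path never returns to a facet that it has left, and it has at most $N+1$ edges.*

(ii) *The distance from $x$ to $y$ is either $\Delta$ or $\Delta+1$.*

*Proof.* By Proposition 2.1, we may regard $x$ and $y=\{g^+,g^-\}$ as crossings. We show that, possibly after exchanging the two sides, an economical sequence leads from $x$ to $y$.

Let $j$ be the splitting state of $x$. Let $h_+$ and $h_-$ be the policies that agree with $x$ outside $j$ and use $g^+(j)$ and $g^-(j)$, respectively, in state $j$. Let $w$ consist of $h_+$ and the policy of $x$ on the side opposite to $h_+$. Then $w$ is a crossing that points to $g^+$ and has head $h_+$. Either $w=x$, or $w$ is reached from $x$ by one pivot in which an arc of $g^+$ enters and an arc outside $g^+$ leaves.

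*Case 1: $h_+$ is low.* Move to $w$ and apply Lemma 3.4.

*Case 2: $h_-$ is high.* This is Case 1 with the two sides exchanged.

*Case 3: $h_+$ is high and $h_-$ is low.* Then $h_+\ne h_-$, so $j=k$. First move to $w$. If $[h_+,g^+]$ contains a low policy, apply Lemma 3.2 and then Lemma 3.4.

Otherwise, every policy in $[h_+,g^+]$ is high. Take a direct path of low policies $h_-=\ell_0,\dots,\ell_t=g^-$. The pairs $\{\ell_s,\ell_s^+\}$ are crossings. The first is $\{h_-,h_+\}$, which either equals $w$ or is reached from it by a pivot that brings in $(k,a^-)$ and retains $h_+$. Following these crossings gives an economical sequence to $y$.

On an economical sequence, each arc of $y$ enters at most once, and no other arc enters. The crossings from which a given arc is absent are therefore consecutive, which proves (i). Moreover, $(k,a^-)$ is the only arc of $x$ that can enter, so there are at most $\Delta+1$ pivots. Every path has at least $\Delta$ edges, because each edge brings in one arc. This proves (ii). □

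**Remark 3.1.** For rational data, the path can be found in polynomial time. The extremal choice in Lemma 3.3 is used only to obtain (4) and (5). The policies $f+i$ can be inspected directly, and (5) can be tested by minimising $v$ over at most $N$ faces. Whenever a test fails, the proof supplies a low head closer to the target.

In contrast, deciding between $\Delta$ and $\Delta+1$ is NP-hard. Black and Steiner [2, Lemmas 2.1 and 2.4] prove that it is NP-hard to decide whether two specified vertices of a simple fractional knapsack polytope are joined by a path of length $\Delta$. Their polytopes have the form (2), with one absorbing two-action state for each item and one for the slack, as in the proof of Theorem 4.1 below. Thus, unless P = NP, no polynomial algorithm can eliminate the error of one.

## 4. The Hirsch bound

Hamiltonian cycles are degenerate extreme points, and Feinberg's original embedding has an initial distribution with zero entries. We treat both difficulties by a standard perturbation, chosen so as to stay within the class of MDPs.

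For the moment, allow any number of equality constraints in addition to (1). Discard those that are linear combinations of the remaining equations, and write

$$\mathcal Q=\{x\ge0\mid Bx=b\},$$

where $B$ has full row rank $\rho$ and includes the rows of $A$.

**Lemma 4.1.** *Let $\nu\ge0$. There is a nonempty polytope $\mathcal Q'=\{x\ge0\mid Bx=b'\}$, with a positive initial vector, in which every extreme point has exactly $\rho$ positive entries and every feasible basis is also feasible for $\mathcal Q$. The induced map $\pi$ on extreme points is onto, and it sends adjacent points to equal or adjacent points. For any linear objective, $\pi$ sends optimal points to optimal points and nondecreasing paths to nondecreasing paths.*

*Proof.* The set of vectors $u>0$ with $Au>0$ is open. It is nonempty, since it contains the occupation measure of a fully randomised policy with a positive initial distribution. Choose $u$ in this set so that $Bu$ is not in the span of fewer than $\rho$ columns of $B$. Put $b':=b+\varepsilon Bu$.

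Then $\mathcal Q'$ contains $\mathcal Q+\varepsilon u$, and its initial vector is $\nu+\varepsilon Au>0$. For all sufficiently small $\varepsilon>0$, the vector $b'$ is not in the span of fewer than $\rho$ columns, and every basis that is infeasible for $b$ is infeasible for $b'$. This defines $\pi$.

An optimal basis for $\mathcal Q'$ is dual feasible, so it is also optimal for $\mathcal Q$. Taking an objective with a unique optimum at a prescribed extreme point of $\mathcal Q$ shows that $\pi$ is onto.

The bases of adjacent extreme points of $\mathcal Q'$ together contain $\rho+1$ columns. These columns support a face of $\mathcal Q$ of dimension at most one. In both polytopes, the change in the basic solution is the same direction vector multiplied by the new value of the entering variable. That value is positive in $\mathcal Q'$ and nonnegative in $\mathcal Q$. The remaining assertions follow. □

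**Theorem 4.1.** *Consider a finite discounted MDP with $N$ states and initial vector $\nu\ge0$. Let $\mathcal Q$ be obtained from $\mathcal X_\beta$ by imposing one linear equation or one linear inequality.*

(i) *The diameter of $\mathcal Q$ is at most $N+1$.*

(ii) *If $\nu>0$, and $\mathcal Q$ has dimension $d$ and $n$ facets, then its diameter is at most $n-d$.*

*Proof.* First let the constraint be an equation, so that $\rho\in\{N,N+1\}$. Let $Z$ be the set of arcs that are positive at every point of $\mathcal Q$. We claim that

$$\operatorname{diam}\mathcal Q\le\rho-|Z|. \tag{7}$$

Any two extreme points of $\mathcal Q'$ are joined by a path on which only arcs of the destination enter, each at most once. For $\rho=N+1$, this is Theorem 3.1. For $\rho=N$, a direct path has this property. Every feasible basis of $\mathcal Q'$ is feasible for $\mathcal Q$ and hence contains $Z$. The arcs of $Z$ therefore never enter, and the path has at most $\rho-|Z|$ edges. Applying $\pi$ proves (7), and with it (i).

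For (ii), we may assume $d\ge1$. Delete the arcs that vanish throughout $\mathcal Q$, and redefine $B$ and $\rho$ accordingly. Each state retains an arc, because $\nu>0$. Now $\mathcal Q$ contains a positive vector, so $d=|\mathcal A|-\rho$. Choose a set $E$ of $n$ arcs, one for each facet, such that

$$\mathcal Q=\{x\mid Bx=b,\ x_e\ge0\text{ for }e\in E\}.$$

Let $\chi$ be the indicator vector of $\mathcal A\setminus E$. For $\eta>0$,

$$\mathcal Q+\eta\chi=\{x\ge0\mid Bx=b+\eta B\chi\}.$$

Indeed, subtracting $\eta\chi$ from a point on the right preserves its coordinates in $E$, and so gives a point of $\mathcal Q$. The other inclusion is immediate.

For small $\eta$, the new initial vector is still positive, so (7) applies to this translate. All arcs outside $E$ are positive throughout the translate. Hence

$$\operatorname{diam}\mathcal Q\le\rho-(|\mathcal A|-n)=n-d.$$

Finally, suppose that the constraint is $v(x)\le z$. Choose $M>0$ greater than the maximum of $z-v$ on $\mathcal X_\beta$. Add an isolated absorbing state with two actions and initial weight $(1-\beta)M$. Its variables satisfy $s+s'=M$. The equation $v(x)+s=z$ then defines a polytope affinely isomorphic to $\mathcal Q$, which gives (ii). Since $s'$ is always positive, (7) bounds the diameter by $(N+2)-1$, which gives (i). □

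**Corollary 4.1.** *Every hyperplane section of a polytope combinatorially equivalent to a product of simplices satisfies the Hirsch bound.*

*Proof.* Write the polytope as $\{x\ge0\mid Ax=\nu\}$, with one slack variable for each facet. The variables fall into $N$ groups, one for each simplex, and the supports of the vertices are exactly the transversals of these groups. This is the only consequence of positivity needed for Theorem 3.1 and for the equality case of Theorem 4.1(ii). Because the polytope is simple, the property survives small changes of $\nu$. The same proofs therefore apply, with the condition $Au>0$ omitted from Lemma 4.1. □

**Several constraints.** Every $d$-polytope with $n$ facets is a section of an $(n-1)$-simplex. It therefore arises from an MDP with one state and $n-d-1$ equality constraints. The 20-dimensional example with 40 facets of Matschke et al. [17] thus violates the Hirsch bound with 19 constraints. We do not know whether two constraints suffice for a violation. However, the dependence on the number of states remains linear, even for monotone paths.

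Let $H(r)$ be the least integer with the following property. In every polytope with $n-d\le r$, and for every linear objective, each vertex is joined to a maximising vertex by a nondecreasing path of at most $H(r)$ edges.

Kalai's theorem ([12]; see Ziegler [19, Theorem 3.10]) provides such a path with at most $2n^{\log_2d+1}$ edges in any $d$-polytope with $n$ facets; ties can be broken by perturbing the objective. Passing to a face does not increase $n-d$, and two vertices with no common facet force $n\ge2d$. Hence the smallest face containing the starting vertex and a maximising vertex has dimension at most $r$ and at most $2r$ facets. It follows that

$$H(r)\le2(2r)^{\log_2r+1}.$$

The next proof borrows from Kalai and Kleitman [13] the device of ignoring some inequalities until a path first meets one of them.

**Theorem 4.2.** *Let $\nu\ge0$, and let $\mathcal Q$ be obtained from $\mathcal X_\beta$ by imposing $m$ linear equations. For every linear objective, each extreme point is joined to a maximising extreme point by a nondecreasing path of at most $(N+m)H(2m+1)$ edges.*

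*Proof.* By Lemma 4.1, and after decreasing $m$ if necessary, we may assume that $\nu>0$, that $\rho=N+m$, and that every extreme point has $\rho$ positive entries. Fix an optimal extreme point with support $Y$. Let $w$ be a nonoptimal extreme point with support $W$.

We show that at most $H(2m+1)$ nondecreasing edges lead from $w$ either to an optimum or to an extreme point with fewer positive arcs outside $Y$. This suffices, since $|W\setminus Y|\le N+m$, and the only point of $\mathcal Q$ supported in $Y$ is the chosen optimum.

Put $T:=W\cup Y$. Let $K$ consist of the arcs of $Y$ at those states where $T$ has at least two arcs. Choose $M$ greater than the maximum of $\sum_{e\in K}x_e$ on $\mathcal Q$, and define

$$\mathcal P:=\Bigl\{x\Bigm| Bx=b,\ \ x_e=0\ (e\notin T),\ \ x_e\ge0\ (e\in K),\ \ \sum_{e\in K}x_e\le M\Bigr\}.$$

Since $W$ has an arc at every state, $Y\setminus W\subseteq K$. Since $W$ is a basis, the variables in $Y\setminus W$ parametrise the solutions of the equations defining $\mathcal P$. Thus $\mathcal P$ is bounded, and $w$ is one of its vertices. It contains the face of $\mathcal Q$ supported in $T$, and both have dimension $|Y\setminus W|$.

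Write $W_i$ and $Y_i$ for the arcs of $W$ and $Y$ at state $i$. If $|W_i\cup Y_i|\ge2$, then

$$|W_i\cap Y_i|\le(|W_i|-1)+(|Y_i|-1).$$

Summation gives $|K\cap W|\le2m$. The number of facets of $\mathcal P$ therefore exceeds its dimension by at most $2m+1$.

Follow a nondecreasing path of at most $H(2m+1)$ edges from $w$ to an optimum of $\mathcal P$. Stop, possibly inside an edge, as soon as a variable in $W\setminus Y$ becomes zero.

The part traversed lies in $\mathcal Q$. To see this, note that a variable in $T$ outside $K\cup(W\setminus Y)$ is the only variable of $T$ at its state. At the first point where such a variable vanished, all coordinates would still be nonnegative. That point would lie in $\mathcal X_\beta$ and have a state with zero occupation, contradicting $\nu>0$.

The inequality involving $M$ is never tight on $\mathcal Q$. Hence the vertices passed are vertices of $\mathcal Q$, and the segments traversed lie in edges of $\mathcal Q$. If we stop because a variable in $W\setminus Y$ vanishes, we are at an endpoint of such an edge and have fewer positive arcs outside $Y$. Otherwise, we reach an optimum of $\mathcal P$ inside $\mathcal Q$. It is optimal for $\mathcal Q$, because $\mathcal P$ contains the chosen optimum. □

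## 5. Pivoting to a Hamiltonian cycle

Let $G$ be a directed graph on $N$ nodes, without loops. Its MDP has one action for each arc $(i,a)$, and this action moves the process to node $a$. As in Ejov et al. [5], take $\beta\in(0,1)$, $\mu\in[0,1/N)$ and

$$\nu=(1-(N-1)\mu,\mu,\dots,\mu),\qquad v(x)=\sum_{a\in\mathcal A(1)}x_{1a},\qquad z=\frac{1-N\mu}{1-\beta^N}+\frac{\mu}{1-\beta}.$$

The polytope (2) is then $\overline{\mathcal X}_\beta$. Every Hamiltonian policy has $v(f)=z$ ([5, Proposition 3.1(i)]), and so gives an extreme point.

By Theorem 4.1, $\overline{\mathcal X}_\beta$ has diameter at most $N+1$ for all these parameters, including Feinberg's case $\mu=0$. It satisfies the Hirsch bound when $\mu>0$. When the destination is a Hamiltonian cycle and $\mu>0$, even the single detour of Theorem 3.1 is unnecessary.

**Theorem 5.1.** *Let $\nu>0$, let $\mathcal Q$ be any polytope of the form (2), and let $g$ be a deterministic policy with $v(g)=z$. The distance from an extreme point $x$ to $x(g)$ is at most the number of arcs of $g$ outside $\operatorname{supp}x$. In particular, for $\mu>0$, every Hamiltonian cycle of $G$ is within $N$ edges of every extreme point of $\overline{\mathcal X}_\beta$.*

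*Proof.* We first obtain a crossing that points to $g$.

Suppose that $x$ is 1-randomised, with splitting state $j$. If its crossing contains $(j,g(j))$, it already points to $g$. Otherwise, bring in this arc by one pivot, as in the proof of Theorem 3.1.

Suppose instead that $x=x(u)$ for a policy $u$. If $v=z$ throughout $[u,g]$, a direct path proves the theorem. If not, we may assume that $[u,g]$ contains a low policy, after replacing $(v,z)$ by $(-v,-z)$ if necessary. Then $u$ does not minimise $v$ on this face, so it has a low neighbour $u+i$. The crossing $u\to u+i$ points to $g$ and determines $x$.

Next, let $f\to h$ be any crossing that points to $g$, with $h\ne g$. We claim that $(f,g]$ contains a policy on the side of $f$. If $f$ is high, $g$ is such a policy. If $f$ is low, then $g$ does not minimise $v$ on $[f,g]$, so it has a neighbour there with value less than $z$. This neighbour is not $f$, because $h\ne g$. The claim follows.

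By Lemma 3.1, some $f+i$ is on the side of $f$, so an advance is available. We can therefore advance until the head is $g$, at which point the crossing determines $x(g)$. Every pivot has brought in an arc of $g$, and no arc of $g$ has left. Proposition 2.1(ii) completes the proof. □

A non-Hamiltonian policy is a *short cycle* if its trajectory from node 1 returns to node 1, and a *noose cycle* otherwise. At $\mu=0$, a noose cycle has value $1$, and a short cycle of length $k<N$ has value $1/(1-\beta^k)$. By continuity, for all sufficiently small $\mu>0$,

$$v(\text{noose cycle})<z<v(\text{short cycle}). \tag{8}$$

This is inequality (13) of [5].

**Proposition 5.1.** *Let $N\ge7$, and let $G$ be the complete bipartite graph $K_{3,N-3}$, with both orientations of each edge. For every $\beta\in(0,1)$ and all sufficiently small $\mu>0$, the diameter of $\overline{\mathcal X}_\beta$ is exactly $N+1$.*

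*Proof.* The two parts, $\{1,2,3\}$ and $\{4,\dots,N\}$, have different sizes. Hence $G$ is not Hamiltonian, and $\overline{\mathcal X}_\beta$ is nondegenerate by (8). Listing the actions at nodes $1,\dots,N$ in order, consider

$$(4,4,4,\{1,2\},2,2,\dots,2)\qquad\text{and}\qquad(5,5,5,3,\{1,3\},3,\dots,3).$$

The first combines the short cycle $1\to4\to1$ with the noose $1\to4\to2\to4$. The second combines $1\to5\to1$ with $1\to5\to3\to5$. Both are therefore crossings. They have no common arc, so their distance is at least $N+1$. Theorem 4.1 gives equality. □

**Example 5.1.** We close with the six-node envelope graph of [5], whose edges are $12$, $14$, $15$, $23$, $26$, $34$, $36$, $45$ and $56$. Take $\mu>0$ small enough for (8), and let the target be the Hamiltonian cycle

$$1\to5\to6\to2\to3\to4\to1.$$

Table 1 follows the proof of Theorem 5.1 from an extreme point that uses none of its arcs.

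*Table 1. A path of six edges to a Hamiltonian cycle.*

| Step | Entering arc | Vanishing arcs | Actions at nodes $1,\dots,6$ |
|---|---|---|---|
| 0 | | | $(2,\{1,6\},6,3,4,3)$ |
| 1 | $(2,3)$ | $(2,6)$ | $(2,\{1,3\},6,3,4,3)$ |
| 2 | $(4,1)$ | $(4,3)$ | $(2,\{1,3\},6,1,4,3)$ |
| 3 | $(3,4)$ | $(2,1)$ | $(2,3,\{4,6\},1,4,3)$ |
| 4 | $(6,2)$ | $(6,3)$ | $(2,3,\{4,6\},1,4,2)$ |
| 5 | $(5,6)$ | $(5,4)$ | $(2,3,\{4,6\},1,6,2)$ |
| 6 | $(1,5)$ | $(1,2),\ (3,6)$ | $(5,3,4,1,6,2)$ |

The order of the arcs matters. Bringing in $(1,5)$ at step 5 would turn both policies into the short cycle $1\to5\to4\to1$, and the pivot would remove the wanted arc $(3,4)$. Once $(5,6)$ is in place, the arc $(1,5)$ completes the Hamiltonian cycle.

## References

[1] Altman, E. 1999. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, Boca Raton, FL.

[2] Black, A. E., R. Steiner. 2026. Finding short paths on simple polytopes. arXiv:2603.05482.

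[3] Borgwardt, S., J. A. De Loera, E. Finhold. 2018. The diameters of network-flow polytopes satisfy the Hirsch conjecture. *Math. Programming* **171** 283–309.

[4] De Loera, J. A., S. Klee. 2012. Transportation problems and simplicial polytopes that are not weakly vertex-decomposable. *Math. Oper. Res.* **37**(4) 670–674.

[5] Ejov, V., J. A. Filar, M. Haythorpe, G. T. Nguyen. 2009. Refined MDP-based branch-and-fix algorithm for the Hamiltonian cycle problem. *Math. Oper. Res.* **34**(3) 758–768.

[6] Eshragh, A., J. A. Filar. 2011. Hamiltonian cycles, random walks, and discounted occupational measures. *Math. Oper. Res.* **36**(2) 258–270.

[7] Eshragh, A., J. A. Filar, T. Kalinowski, S. Mohammadian. 2020. Hamiltonian cycles and subsets of discounted occupational measures. *Math. Oper. Res.* **45**(2) 713–731.

[8] Feinberg, E. A. 2000. Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.* **25**(1) 130–140.

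[9] Feinberg, E. A., A. Shwartz. 1996. Constrained discounted dynamic programming. *Math. Oper. Res.* **21** 922–945. (Source of the term "1-randomised".)

[10] Filar, J. A., D. Krass. 1994. Hamiltonian cycles and Markov chains. *Math. Oper. Res.* **19** 223–237.

[11] Grinold, R. C. 1971. The Hirsch conjecture in Leontief substitution systems. *SIAM J. Appl. Math.* **21** 483–485.

[12] Kalai, G. 1992. Upper bounds for the diameter and height of graphs of convex polyhedra. *Discrete Comput. Geom.* **8** 363–372.

[13] Kalai, G., D. J. Kleitman. 1992. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.* **26** 315–316.

[14] Kalinowski, T., S. Mohammadian. 2021. Feasible bases for a polytope related to the Hamilton cycle problem. *Math. Oper. Res.* **46**(4) 1366–1389.

[15] Klee, V., D. W. Walkup. 1967. The $d$-step conjecture for polyhedra of dimension $d<6$. *Acta Math.* **117** 53–78.

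[16] Liu, T., D. Ge, Y. Ye. 2026. A curved-path refinement of the Kalai–Kleitman diameter bound. arXiv:2609.33434.

[17] Matschke, B., F. Santos, C. Weibel. 2015. The width of five-dimensional prismatoids. *Proc. London Math. Soc.* **110**(3) 647–672.

[18] Santos, F. 2012. A counterexample to the Hirsch conjecture. *Ann. of Math.* **176**(1) 383–412.

[19] Ziegler, G. M. 1995. *Lectures on Polytopes*. Springer-Verlag, New York.
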